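# The Cost of a Nearly Minimal Rank: Lower Bounds for Fixed-Precision Tucker Compression

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive randomized algorithms compress a tensor to a prescribed tolerance by multiplying its unfoldings with vectors. We ask how close their output rank can be to the least rank $r$ that meets the same tolerance. For matrices, rank $O(r)$ can be found with $r$ times a logarithmic number of products. We show that this fails from order three on.

Let $n\ge r$ be the smallest mode size. For every fixed order $d\ge4$, with the other modes polynomially larger than $n$, any algorithm making $q$ adaptive products has worst-case output rank $\Omega(rn/q)$. We construct an algorithm that attains this trade-off up to logarithmic factors for $\sqrt{rn}\le q\le n$. It uses few products, but we do not claim that it runs in polynomial time.

For $n\times\dots\times n$ tensors of any fixed order $d\ge3$ we prove a weaker trade-off. It still shows that coming within a constant factor of the least rank takes $\Omega(n)$ products, which is the cost of reading the tensor. The lower bounds use no complexity assumptions.

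## 1. Introduction

A user who compresses a tensor in the Tucker format usually knows the acceptable error but not the rank. Minster, Saibaba and Kilmer [13, Section 4] address this with adaptive randomized versions of the HOSVD and the sequentially truncated HOSVD (STHOSVD). Given $\mathcal X$ and $\varepsilon$, their algorithms return $\widehat{\mathcal X}$ with

$$\|\mathcal X-\widehat{\mathcal X}\|_F\le\varepsilon\|\mathcal X\|_F. \tag{1.1}$$

They state a small multilinear rank as the goal, but prove no bound on it.

There are many ways to try to reduce the rank. One can divide the tolerance more carefully among the modes, add subspace iterations, or revisit modes that were already processed. Methods built from these steps access $\mathcal X$ through products of its unfoldings with vectors. In this paper we bound what any such method can achieve.

**Contributions and Contents.** Let $n$ be the smallest mode size and $r$ the least rank for which (1.1) is possible. Let $\ell$ be the rank returned and $q$ the number of products. Section 2 defines the cost model.

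In Section 3 we show that the adaptive algorithms of [13], without subspace iteration, can return $\ell=\Omega(n^{1-1/d})$ when $r=1$, however the tolerance is divided.

Section 4 contains the main result. For $d\ge4$, $r\le n$, and tensors of shape $n\times N\times\dots\times N$ with $N\ge n^{2d+6}$, every algorithm has
$$q\ell=\Omega(rn)$$
in the worst case. For equal mode sizes, $d\ge3$, $r=1$ and $\ell\le n^{1/(d-1)}$, we prove $q\ell^3=\Omega(n)$.

In Section 5 we give an algorithm, with unrestricted computation between products, that matches the first bound up to logarithmic factors for $\sqrt{rn}\le q\le n$. Thus, for $d\ge4$ and $N=n^{2d+6}$, the best possible value of $\max\{q,\ell\}$ is $\sqrt{rn}$ up to powers of $\log n$.

**Related Work.** Adaptive range finders for matrices are developed in [7, 21]. Fixed-precision Tucker algorithms include [3, 8, 13, 18, 20]. The method of Xiao and Yang [20] minimizes the rank of one mode while the other factors are held fixed.

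A separate line of work fixes the rank and lets the error exceed the optimum. The factor $\sqrt d$ of the HOSVD is tight [5], and a factor $1+\delta$ is attainable at a cost that grows with $1/\delta$ [12]. These results do not bound the rank at the tolerance itself. To our knowledge, no trade-off between that rank and the number of products was known.

For matrices, lower bounds on the number of products appear in [1, 2, 17, 22], and general adaptive measurements are treated in [9]. Our hard inputs are spiked Gaussian tensors [15]. For that model, Dudeja and Hsu [4] study statistical queries, and [23] studies adaptive contractions that return one vector. A product with an unfolding can return an entire slice, so it needs a separate argument.

We borrow several ideas:

- the use of truncated likelihoods against adaptive queries, from Simchowitz, El Alaoui and Recht [17];
- the second moment method for spiked tensors [14];
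- the dichotomy behind Milman's form of Dvoretzky's theorem (see [19, Chapter 11]);
- the greedy energy argument of Frieze and Kannan [6].

## 2. Background

### 2.1. Notation and preliminaries

Let $\mathcal X\in\mathbb R^{I_1\times\dots\times I_d}$ with all $I_j\ge2$, and put $n=\min_jI_j$ and $D=\prod_jI_j$. The mode-$j$ unfolding is $X_{(j)}$ and the mode product is $\times_j$. When convenient we identify tensors with vectors in $\mathbb R^D$. The positive constants $c,C$ depend only on $d$ unless stated otherwise, and may change from line to line.

A Tucker decomposition with an $\ell_1\times\dots\times\ell_d$ core has *rank* $\max_j\ell_j$ and *size* $\prod_j\ell_j+\sum_jI_j\ell_j$. If $P_j$ is the orthogonal projector onto the range of its $j$th factor, its squared error is at least
$$\|\mathcal X\|_F^2-\|\mathcal X\times_1P_1\cdots\times_dP_d\|_F^2,$$
with equality for the best core.

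Let $\|\mathcal X\|_{(r)}$ be the maximum of $\|\mathcal X\times_1P_1\cdots\times_dP_d\|_F$ over orthogonal projectors of rank at most $r$. The best error at rank $r$ is then
$$e_r=\big(\|\mathcal X\|_F^2-\|\mathcal X\|_{(r)}^2\big)^{1/2}.$$

"Gaussian" means having independent $\mathcal N(0,1)$ entries. We use three standard facts [11, 19].

**(F1)** An $a$-Lipschitz function of a Gaussian vector exceeds its mean by more than $au$ with probability at most $e^{-u^2/2}$. The same holds for its median. For $k\ge k'$, the singular values of a $k\times k'$ Gaussian matrix lie within $\sqrt{k'}+u$ of $\sqrt k$, except with probability $2e^{-u^2/2}$.

**(F2)** Let $f$ be a function of at most $d$ independent uniform unit vectors in $\mathbb R^n$ that is $a$-Lipschitz in each. Then $\mathbb P(f>\mathbb Ef+Ca\sqrt s)\le e^{-sn}$. In particular, there is $c_0>0$ such that $\mathbb P(\|Pu\|^2>t)\le e^{-c_0nt}$ for every orthogonal projector $P$ of rank at most $nt/4$.

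**(F3)** The inner product $\rho$ of two independent uniform unit vectors in $\mathbb R^N$ has even moments no larger than those of $\mathcal N(0,1/N)$. Hence $\mathbb Ee^{a|\rho|}\le2e^{a^2/(2N)}$. For $0\le a<1/2$ we also have
$$\mathbb Ee^{aN\rho^2}\le(1-2a)^{-1/2},\qquad \mathbb E\,N\rho^2e^{aN\rho^2}\le(1-2a)^{-3/2}.$$

The next lemma says that a decomposition captures only a bounded amount of noise per stored number.

**Lemma 2.1.** *Let $\mathcal Z$ be Gaussian and $M\ge1$. With probability at least $0.99$, the projectors of every decomposition of size at most $M$ satisfy $\|\mathcal Z\times_1P_1\cdots\times_dP_d\|_F^2\le CM$.*

*Proof.* Fix one of the at most $M^d$ core shapes. Consider $\|\mathcal Z\times_1H_1\cdots\times_dH_d\|_F$ for $H_j\in\mathbb R^{\ell_j\times I_j}$ with $\|H_j\|_2\le1$. By multilinearity, its supremum is at most twice its maximum over a product of $1/(2d)$-nets. This product can be chosen with at most $(1+4d)^M$ points. At each point the function is $1$-Lipschitz in $\mathcal Z$ and has mean at most $\sqrt M$. Apply (F1) with $u=C\sqrt M$ and take a union bound. ∎

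### 2.2. The fixed-precision problem

For $0<\varepsilon<1$, let $r_\varepsilon(\mathcal X)$ be the least $r$ with $e_r\le\varepsilon\|\mathcal X\|_F$.

An *algorithm* is given $\varepsilon$, the mode sizes and the exact value of $\|\mathcal X\|_F$. It may request *left products* $a^\top X_{(j)}$ and *right products* $X_{(j)}b$, in any mode and with any vector. Each request may depend on all earlier answers and on random choices. All other measurable computation is free.

Our lower bounds hold even if the algorithm returns only factor matrices and is given the best core at no cost. Note that $n$ left products in the shortest mode reveal the whole tensor.

The algorithms of [13] fit this model. We will use the following case of [13, Theorem 3.1]. If $2r+1\le n$, the randomized HOSVD with target rank $r$ and oversampling $r+1$ makes $O(r)$ products and satisfies

$$\mathbb E\|\mathcal X-\widehat{\mathcal X}\|_F\le\sqrt{2d}\,e_r. \tag{2.1}$$

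### 2.3. The matrix case

By Musco and Musco [16, Theorem 1], $O(k\log D)$ products with a matrix $X$ give, with probability $0.99$, orthonormal vectors $z_1,\dots,z_k$ with
$$\|X^\top z_i\|^2\ge\sigma_i^2-\tfrac12\sigma_{k+1}^2.$$
For $k=2r$ these quantities sum to at least $\sigma_1^2+\dots+\sigma_r^2$. So rank $2r$ and $O(r\log D)$ products suffice to meet every tolerance that rank $r$ can meet.

## 3. Adaptive HOSVD/STHOSVD

In the adaptive HOSVD and STHOSVD, at least one factor is computed directly from an unfolding $X_{(j)}$. In the deterministic versions it spans leading left singular vectors. In the randomized versions without subspace iteration, it spans $X_{(j)}\Omega$, where Gaussian columns are appended to $\Omega$ until a stopping rule is met. This property alone forces a large rank.

**Proposition 3.1.** *Let $d\ge3$ and let $n$ be large. There are an $n\times\dots\times n$ tensor $\mathcal X$ and a tolerance $\varepsilon$ with $r_\varepsilon(\mathcal X)=1$ for which the following holds with probability at least $0.9$. Any decomposition that satisfies (1.1) and has a factor computed in one of these two ways has rank at least $cn^{1-1/d}$.*

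*Proof.* Put $\lambda=\frac12(n-1)^{(d-1)/2}$ and $\ell=\lfloor cn^{1-1/d}\rfloor$. For small $c$, Lemma 2.1 and (F1) give a tensor $\mathcal Z$ of side $n-1$ such that $\|\mathcal Z\|_{(\ell)}\le\lambda/3$ and all singular values of all its unfoldings exceed $\lambda$.

Let $\mathcal X=\lambda\oplus\mathcal Z$ be block diagonal, and let $\varepsilon\|\mathcal X\|_F=\|\mathcal Z\|_F$. Keeping only the entry $\lambda$ shows that $r_\varepsilon=1$.

Let $v$ be the first coordinate vector. A decomposition of rank at most $\ell$ that satisfies (1.1) has, for every $j$,
$$\lambda\le\|\mathcal X\times_1P_1\cdots\times_dP_d\|_F\le\lambda\|P_jv\|+\lambda/3.$$
Hence $\|P_jv\|\ge2/3$.

The leading $\ell$ singular vectors are orthogonal to $v$, which rules out the deterministic choice. If $\Omega$ has $\ell$ columns, then in the left singular basis $X_{(j)}\Omega$ has first row $\lambda g^\top$ and remaining rows $\Sigma G$. Here $g$ and $G$ are Gaussian and $\Sigma\succeq\lambda I$. Every unit vector in its range has first coordinate at most $\|g\|/\sigma_{\min}(G)$ in absolute value. By (F1) this is $O(\sqrt{\ell/n})=o(1)$ with probability tending to one. ∎

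The conclusion holds for every processing order and every division of the tolerance.

## 4. Lower Bounds for All Algorithms

### 4.1. Main result

We consider tensors of shape $n\times N\times\dots\times N$, integers $q,r\ge1$ and a real number $\beta\ge1$, in one of two regimes:

- **(A)** $d\ge4$, $\;N\ge n^{2d+6}$, $\;r\le n$, $\;q\beta\le cn$.
- **(B)** $d\ge3$, $\;N=n$, $\;r\le\sqrt n$, $\;q\beta^3\le cn$.

In both regimes, a small value of $c$ forces $n$ to be large.

**Theorem 4.1.** *There is $c=c(d)>0$ for which the following holds in regimes (A) and (B). For every algorithm making at most $q$ products, there is an input with $r_\varepsilon(\mathcal X)\le r$ on which, with probability at least $0.9$, the output either violates (1.1) or has size greater than $c\beta rN$.*

In regime (A) a decomposition of size at most $(d+1)rN$ meets the tolerance. So an algorithm making $q\le cn$ products stores $\Omega(n/q)$ times more numbers than necessary. In terms of rank, we obtain the following.

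**Corollary 4.2.** *Suppose an algorithm makes at most $q\ge1$ products. Suppose that on every input of the given shape with $r_\varepsilon\le r$, it satisfies (1.1) with rank at most $\ell$ with probability at least $1/2$.*

1. *If $d\ge4$, $N\ge n^{2d+6}$ and $r\le n$, then $q\ell\ge c\,rn$.*
2. *If $d\ge3$, $N=n$, $r=1$ and $\ell\le n^{1/(d-1)}$, then $q\ell^3\ge c\,n$.*

*Proof.* Necessarily $\ell\ge r$. In the first case we may assume $\ell\le n^2$. In both cases the output then has size at most $\ell^d+d\ell N\le(d+1)\ell N$. Take $\beta=(d+1)\ell/(cr)$, where $c\le 1$ is the constant of Theorem 4.1. The conclusion of that theorem fails, so its hypothesis on $q$ must fail. ∎

The proof of Theorem 4.1 rests on a statement about a single spike. Let $x=u_1\otimes\dots\otimes u_d$, where the $u_j$ are independent uniform unit vectors. Let $\mathcal Z$ be Gaussian and put $\lambda^2=\beta N$.

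**Proposition 4.3.** *For every $\gamma>0$ there is $c=c(d,\gamma)>0$ for which the following holds in regimes (A) and (B). Suppose an algorithm makes $q$ products with $\lambda x+\mathcal Z$, without being told its norm. If it returns an orthogonal projector $P$ on $\mathbb R^N$ of rank at most $N^{5/6}$, then $\mathbb E\|Pu_2\|^2\le\gamma$.*

We prove the proposition in Sections 4.2–4.4 and deduce the theorem in Section 4.5.

### 4.2. A stopped likelihood ratio

By conditioning on its random choices, we may assume that the algorithm is deterministic. After $k$ products it knows $\Pi_k\mathcal X$, where $\Pi_k$ is an orthogonal projector on $\mathbb R^D$ determined by the first $k-1$ answers, and $\Pi_0=0$. We may enlarge the ranges of the $\Pi_k$, provided that they remain nested and determined in this way.

We call $(\Pi_k\mathcal X)_{k\le q}$ the *transcript*. Let $\mathbb P_0$ be the law under which $x$ is drawn as above but the algorithm is run on $\mathcal Z$. Under $\mathbb P_0$, the spike $x$ is independent of the transcript.

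For each step $k$ we will specify a test that depends only on $x$ and the first $k$ requests. Let $\tau(x)$ be the largest $k\le q$ such that $x$ passes tests $1,\dots,k$. Define
$$L_x=\exp\Big(\lambda\langle\Pi_{\tau(x)}x,\mathcal Z\rangle-\tfrac12\lambda^2\|\Pi_{\tau(x)}x\|^2\Big),\qquad d\mathbb P^*=L_x\,d\mathbb P_0 .$$
Under $\mathbb P^*$, the spike stops contributing to the answers as soon as it fails a test.

**Lemma 4.4.**

*(a) $\mathbb P^*$ is a probability measure. Every function $f\in[0,1]$ of $x$ and the transcript satisfies $\mathbb Ef\le\mathbb E^*f+\mathbb P^*(\tau<q)$.*

*(b) Fix $x$ and $x'$. Suppose that $h\ge0$ and that $\lambda^2\langle x,\Pi_kx'\rangle\le h$ whenever both pass test $k$. Then $\mathbb E_{\mathcal Z}L_xL_{x'}\le e^h$.*

*Proof.* Given the past, $\zeta_k=(\Pi_k-\Pi_{k-1})\mathcal Z$ is standard Gaussian on the range of $\Pi_k-\Pi_{k-1}$. Hence
$$\exp\sum_k\big(\langle\mu_k,\zeta_k\rangle-\tfrac12\|\mu_k\|^2\big)$$
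has mean one whenever each $\mu_k$ lies in that range and is determined by the past.

The choice $\mu_k=\lambda\mathbf 1_{\{k\le\tau(x)\}}(\Pi_k-\Pi_{k-1})x$ gives $L_x$. Omitting the indicator gives the likelihood ratio of the true law. So the true law agrees with $\mathbb P^*$ on $\{\tau=q\}$, which proves (a).

Adding the drifts of $x$ and $x'$ shows that $L_xL_{x'}\exp(-\lambda^2\langle x,\Pi_kx'\rangle)$ has mean one, where $k=\min\{\tau(x),\tau(x')\}$. This proves (b). ∎

### 4.3. One short mode

We first describe the space revealed by products in the long modes. Put $\mathcal H=(\mathbb R^N)^{\otimes(d-1)}$, with modes numbered $2,\dots,d$.

**Lemma 4.5.** *Let $d\ge4$. Let $\Gamma$ be the orthogonal projector onto a sum of at most $n^2$ subspaces of $\mathcal H$, each of one of these kinds:*

1. *a fixed vector in one mode, tensored with the full space of the other modes;*
2. *the full space of one mode, tensored with a fixed vector on the other modes;*
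3. *a line.*

*Then $\Gamma=\sum_{\emptyset\ne J\subseteq\{2,\dots,d\}}\Delta_J\otimes I$, where $\Delta_J$ is symmetric, acts on the modes in $J$, and satisfies $\|\Delta_J\|_F\le Cn^{d-1}$.*

The bound does not depend on $N$ or on the angles between the subspaces.

*Proof.* Let $Q_j$ project onto the span of the mode-$j$ vectors of kind 1, and put $\bar Q=\bigotimes_j(I-Q_j)$. The subspaces of kind 1 span the range of $I-\bar Q$.

Apply $\bar Q$ to the other subspaces. The images of those of kind 2 in mode $j$ span the range of $E_j=(I-Q_j)\otimes F_j$. Here $F_j$ is an orthogonal projector of rank at most $n^2$ on the modes other than $j$. The images of the lines span the range of an orthogonal projector $E_0$ of rank at most $n^2$.

Let $W$ consist of orthonormal bases of these ranges, placed side by side, so that $WW^\top=\sum_iE_i$. Then
$$\Gamma=I-\bar Q+\sum_iE_i+\Delta,$$
where $\Delta$ is the projector onto the range of $W$ minus $WW^\top$. Comparing eigenvalues gives
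$$\|\Delta\|_F^2\le\|W^\top W-I\|_F^2=\sum_{i\ne j}\operatorname{tr}(E_iE_j).$$

The terms involving $E_0$ are at most $n^2$. For the others we use $E_j\preceq I\otimes F_j$. Writing $\operatorname{tr}_j$ for the partial trace over mode $j$, we get
$$\operatorname{tr}(E_iE_j)\le\operatorname{tr}\big[(\operatorname{tr}_jF_i)(\operatorname{tr}_iF_j)\big]\le\operatorname{tr}F_i\cdot\operatorname{tr}F_j\le n^4.$$
Thus $\|\Delta\|_F\le dn^2$.

Expanding $I-\bar Q$ and the $E_i$ gives the operators $\pm\bigotimes_{j\in J}Q_j$, $\;F_j$, $\;-Q_j\otimes F_j$ and $E_0$, each tensored with an identity. Each of them has Frobenius norm at most $n^{d-1}$. ∎

*Proof of Proposition 4.3 in regime (A).* Write $x=u_1\otimes y$ and $y_J=\bigotimes_{j\in J}u_j$. Let $Q^{(k)}$ project onto the span of the vectors used in mode-1 left products up to step $k$.

For every other product we reveal more than was requested, namely the component of $\mathcal X$ in $\mathbb R^n\otimes\mathcal W$ for a suitable $\mathcal W\subseteq\mathcal H$.

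- For a left product in a long mode, $\mathcal W$ is one subspace of kind 1.
- For a right product in a long mode, split the vector $b$ into its $n$ mode-1 slices. Then $\mathcal W$ is a sum of $n$ subspaces of kind 2.
- For a right product in mode 1, $\mathcal W$ is a line.

At most $qn\le n^2$ subspaces occur in total. Hence
$$\Pi_k=Q^{(k)}\otimes I+(I-Q^{(k)})\otimes\Gamma_k,$$
and Lemma 4.5 decomposes $\Gamma_k$ into operators $\Delta_{J,k}$.

Let $c_1>0$ be a small constant and put $t=c_1/\beta$. We choose $c$ after $c_1$. Writing $|\Delta|=(\Delta^2)^{1/2}$, we let test $k$ require
$$\|Q^{(k)}u_1\|^2\le t,\qquad y_J^\top|\Delta_{J,k}|\,y_J\le n^{d+1}N^{-|J|/2}\quad\text{for all }J. \tag{4.1}$$

*Second moment.* Suppose $x=u_1\otimes y$ and $x'=u_1\otimes y'$ share their first factor and both pass test $k$. Put $\rho_j=\langle u_j,u_j'\rangle$ and $\varrho=\sum_{j\ge2}\rho_j^2$. By the Cauchy–Schwarz inequality,
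$$|\langle y,\Gamma_ky'\rangle|\le n^{d+1}\sum_JN^{-|J|/2}\prod_{j\ge2,\;j\notin J}|\rho_j|.$$

Since $d\ge4$, the product has at least two factors when $|J|=1$ and at least one when $|J|=2$. So each summand is at most $N^{-1/2}(\varrho+1/N)$. Also $|\langle y,y'\rangle|\le\varrho$ and $\beta n^{d+1}N^{-1/2}\le1/n$. Therefore
$$\lambda^2\langle x,\Pi_kx'\rangle\le(c_1+2^d/n)(N\varrho+1)\le2c_1(N\varrho+1).$$
Lemma 4.4(b) gives

$$\mathbb E_{\mathcal Z}L_xL_{x'}\le e^{2c_1(N\varrho+1)}. \tag{4.2}$$

*The first condition in (4.1).* The density of $(u_1,\text{transcript})$ under $\mathbb P^*$, relative to $\mathbb P_0$, is $\bar L=\mathbb E_yL_x$. By (4.2) and (F3), $\mathbb E_0\bar L^2\le1+Cc_1$. Since $\mathbb E_0\bar L=1$, it follows that $\mathbb E_0|\bar L-1|\le\sqrt{Cc_1}$.

Under $\mathbb P_0$, the mean of $\|Q^{(q)}u_1\|^2$ is at most $q/n$. So the first condition fails at some step with $\mathbb P^*$-probability at most
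$$\frac q{nt}+\sqrt{Cc_1}\le\frac c{c_1}+\sqrt{Cc_1}.$$

*The second condition in (4.1).* Put $M_J=\mathbb E_y[L_xy_Jy_J^\top]$. By (4.2) and (F3),
$$\mathbb E_0\|M_J\|_F^2\le\mathbb E\Big[e^{2c_1(N\varrho+1)}\prod_{j\in J}\rho_j^2\Big]\le CN^{-|J|}.$$
So every matrix $B$ that is determined by the transcript and has $\|B\|_F\le b$ satisfies

$$\mathbb E^*[y_J^\top By_J]=\mathbb E_0\langle B,M_J\rangle\le Cb\,N^{-|J|/2}. \tag{4.3}$$

Take $B=|\Delta_{J,k}|$, apply Markov's inequality, and sum over $J$ and $k$. The second condition fails at some step with $\mathbb P^*$-probability at most $Cq/n^2\le C/n$.

*The output.* Taking $J=\{2\}$ and $B=P$ in (4.3) gives $\mathbb E^*\|Pu_2\|^2\le CN^{-1/12}$. Choose $c_1$ small and then $c$ small, and apply Lemma 4.4(a). ∎

### 4.4. Equal mode sizes

In regime (B) we control right products with a tail bound. It is similar in spirit to Latała's estimates for Gaussian chaoses [10], and it has a short direct proof.

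**Lemma 4.6.** *Let $1/n\le s\le1$ and $0\le i\le d$. Let $B$ act on $(\mathbb R^n)^{\otimes i}$, with $0\preceq B\preceq I$ and $\operatorname{tr}B\le sn^{i-1}$. If $z$ is a tensor product of $i$ independent uniform unit vectors, then*
$$\mathbb P(\|B^{1/2}z\|>Ks)\le2i\,e^{-sn},$$
*where $K$ depends only on $d$.*

*Proof.* We use induction on $i$. For $i=0$, the scalar $B$ is at most $s/n\le s^2$.

For $i\ge1$, write $z=u\otimes y$ and let $F_y$ be the map $u\mapsto B^{1/2}(u\otimes y)$. The function $\|F_y\|_2$ is $1$-Lipschitz in each factor of $y$, and $\mathbb E\|F_y\|_F^2=\operatorname{tr}B/n^{i-1}\le s$.

Apply (F2) first to $y$, and then to $u$ with $y$ fixed. Except with probability $2e^{-sn}$,
$$\|F_y\|_2\le C\sqrt s,\qquad \|F_yu\|\le\|F_y\|_F/\sqrt n+C\sqrt s\,\|F_y\|_2 .$$

Finally, $\|F_y\|_F^2/n=y^\top B'y$, where $B'=(\operatorname{tr}_1B)/n$ satisfies the hypotheses for $i-1$. ∎

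*Proof of Proposition 4.3 in regime (B).* Put $t=c_1\beta^{-3}$ and $s=(d+2)\beta t$, where $c_1$ is small. By then choosing $c$ small, we ensure that $q\le nt/4$ and that $nt$ exceeds any given constant.

Let $Q_{j,k}$ project onto the span of the vectors used in mode-$j$ left products up to step $k$. Then
$$\Pi_k=\Pi_k'+\Pi_k'',\qquad \Pi_k'=I-\bigotimes_j(I-Q_{j,k}),$$
where $\Pi_k''$ is an orthogonal projector of rank at most $qn$. Test $k$ requires
$$\|Q_{j,k}u_j\|^2\le t\ \text{ for all }j,\qquad\|\Pi_k''x\|\le Ks .$$

*Right products.* If $x$ passes test $k$ and $c_1$ is small, then $\|\Pi_kx\|^2\le dt+K^2s^2\le(d+1)t$. By Lemma 4.4(b), $\mathbb E_0L_x^2\le e^{(d+1)\beta nt}$.

Since $d\ge3$, we have $\operatorname{tr}\Pi_k''\le qn\le sn^{d-1}$. So Lemma 4.6 applies under $\mathbb P_0$, conditionally on the transcript. By the Cauchy–Schwarz inequality, the second condition fails at some step with $\mathbb P^*$-probability at most
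$$\big(2dq\,e^{-sn}e^{(d+1)\beta nt}\big)^{1/2}\le\big(d\,nt\,e^{-nt}\big)^{1/2}.$$

*Left products.* Suppose $x$ and $x'$ share $u_1$ and both pass test $k$. Put $\rho_j=\langle u_j,u_j'\rangle$ and $\pi_j=\langle u_j,Q_{j,k}u_j'\rangle$, so that $|\pi_j|\le t$. Then
$$\langle x,\Pi_k'x'\rangle=\prod_j\rho_j-\prod_j(\rho_j-\pi_j)\le dt\sum_{j\ge2}|\rho_j|+2^dt^2 .$$
Indeed, because $d\ge3$, each term of the expansion that contains exactly one $\pi_i$ also contains some $\rho_j$ with $j\ge2$. We also have $\langle x,\Pi_k''x'\rangle\le K^2s^2$.

Let $\bar L$ be the average of $L_x$ over $u_2,\dots,u_d$. For small $c_1$, Lemma 4.4(b) and (F3) give
$$\mathbb E_0\bar L^2\le2^de^{C\beta^3nt^2}=2^de^{Cc_1nt}\le2^de^{c_0nt/2}.$$

Now let $t'\ge t$, and let $Q$ be an orthogonal projector of rank at most $nt'/4$ that is determined by the transcript. By (F2) and the Cauchy–Schwarz inequality,

$$\mathbb P^*(\|Qu_1\|^2>t')\le2^{d/2}e^{-c_0nt/4}. \tag{4.4}$$

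By symmetry, (4.4) holds for every $u_j$.

With $Q=Q_{j,q}$ and $t'=t$, it bounds the probability that the first condition ever fails. With $Q=P$ and $t'=\max\{t,4n^{-1/6}\}$, it gives
$$\mathbb E^*\|Pu_2\|^2\le t'+2^{d/2}e^{-c_0nt/4}.$$
All these bounds can be made arbitrarily small, and Lemma 4.4(a) completes the proof. ∎

### 4.5. Proof of the main result

A fixed-precision algorithm is also told $\|\mathcal X\|_F$, and its requests may depend on that number. The next lemma shows that this costs only a constant factor in probability.

**Lemma 4.7.** *Let $\mathcal X=\mathcal S+\mathcal Z$, with $\mathcal S$ fixed and $D$ large. For each $\nu>0$, let $E_\nu$ be an event determined by at most $D/2$ adaptive scalar linear measurements of $\mathcal X$, with everything depending measurably on $\nu$. Then, for every interval $U\subset(0,\infty)$,*
$$\mathbb P\big(\|\mathcal X\|_F^2\in U,\ \mathcal X\in E_{\|\mathcal X\|_F^2}\big)\le\frac C{\sqrt D}\int_U\mathbb P(E_\nu)\,d\nu .$$

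*Proof.* After orthonormalizing and padding, the measurements are coordinates $\xi\in\mathbb R^{\lfloor D/2\rfloor}$. Each direction is determined by $\nu$ and the earlier coordinates. Complete these directions to an orthonormal basis, and let $\xi'$ be the remaining coordinates.

For fixed $\nu$, the map $\mathcal X\mapsto(\xi,\xi')$ is a composition of maps that fix an initial set of coordinates and apply to the rest an orthogonal matrix depending on them. It is therefore a bijection that preserves surface measure on every sphere centered at the origin. So the map obtained by setting $\nu=\|\mathcal X\|_F^2$ preserves Lebesgue measure.

In these coordinates, $\mathcal X$ has density $g_\nu(\xi)\varphi(\xi'-\mu)$. Here $g_\nu$ is the density of $\xi$ when the parameter $\nu$ is held fixed, $\varphi$ is the standard Gaussian density, and $\mu$ depends only on $(\nu,\xi)$.

Integrating $\xi'$ over spheres shows that $(\xi,\nu)$ has density $g_\nu(\xi)h(\nu-\|\xi\|^2)$. The function $h$ is a noncentral chi-square density with $\lceil D/2\rceil$ degrees of freedom. Whatever its noncentrality, it is a convolution of a probability law with a central chi-square density having $\lceil D/2\rceil-1$ degrees of freedom. Hence $h\le C/\sqrt D$, and integration gives the claim. ∎

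*Proof of Theorem 4.1.* Take independent spikes $x_i=u_{i1}\otimes\dots\otimes u_{id}$, and put
$$\mathcal S=\lambda\sum_{i=1}^rx_i,\qquad\mathcal X=\mathcal S+\mathcal Z,\qquad\theta=r\lambda^2/4 .$$
Define the tolerance by $\varepsilon^2\|\mathcal X\|_F^2=\|\mathcal X\|_F^2-\theta$. If the right-hand side is not positive, take $\varepsilon=1/2$.

In both regimes $\beta r\le N^{5/6}$, so $r\lambda^2\le D$. Also $\|\mathcal S\|_F^2$ has mean $r\lambda^2$ and variance at most $2r^2\lambda^4/D$. For small $c$, each of the following events has probability at least $0.99$.

1. $\|\mathcal S\|_F^2\ge r\lambda^2/2$ and $\langle\mathcal Z,\mathcal S\rangle\ge-3\|\mathcal S\|_F$. On this event $\|\mathcal X\|_{(r)}\ge\|\mathcal S\|_F-3>\sqrt\theta$, so $r_\varepsilon(\mathcal X)\le r$.
2. The matrix $W$ with columns $\bigotimes_{j\ne2}u_{ij}$ has $\|W\|_2^2\le11$. This follows from $\mathbb E\|W^\top W-I\|_F^2\le r^2N/D\le1$.
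3. The projectors of every decomposition of size at most $c\beta rN=4c\theta$ satisfy $\|\mathcal Z\times_1P_1\cdots\times_dP_d\|_F^2\le\theta/4$. This is Lemma 2.1.
4. $\|\mathcal X\|_F^2$ lies within $30\sqrt D$ of $D+r\lambda^2$. This holds because its variance is at most $8D$.

Suppose that these events hold and that the output satisfies (1.1) with size at most $c\beta rN$. Then $P_2$ has rank at most $N^{5/6}$. By the triangle inequality,
$$\frac\theta4\le\|\mathcal S\times_1P_1\cdots\times_dP_d\|_F^2\le\|P_2S_{(2)}\|_F^2\le11\lambda^2\sum_{i=1}^r\|P_2u_{i2}\|^2 .$$
So the following event occurs:

$$\operatorname{rank}P_2\le N^{5/6}\quad\text{and}\quad\frac1r\sum_{i=1}^r\|P_2u_{i2}\|^2\ge\frac1{176}. \tag{4.5}$$

Now run the algorithm with a fixed number $\nu$ in place of $\|\mathcal X\|_F^2$, and with the corresponding tolerance. Stop it after $q$ products, and set $P_2=0$ unless it has returned a factor of rank at most $N^{5/6}$.

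For each $i$, this run can be simulated from products with $\lambda x_i+\mathcal Z$ by drawing the other spikes internally. By Proposition 4.3 and Markov's inequality, (4.5) has probability at most $176\gamma$ in this run.

Each product consists of at most $D/n$ scalar measurements, and $q\le n/2$. Apply Lemma 4.7 conditionally on $\mathcal S$ and on the algorithm's random choices, with the interval from event 4. In the actual run, event 4 and (4.5) occur together with probability at most $C\gamma$. Choose $\gamma$ so that this is at most $0.01$.

The algorithm therefore succeeds with probability at most $0.05$ on the random input. Hence some input arising from event 1 has success probability below $0.1$. ∎

**Remark 4.8.** The tolerance above is close to one, but any fixed $\varepsilon_0\le1/2$ can be used instead. Replace $\mathcal X$ by the block diagonal tensor $\mu\oplus\mathcal X$, where
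$$\varepsilon_0^2(\mu^2+\|\mathcal X\|_F^2)=\|\mathcal X\|_F^2-\theta .$$
On event 4 such a $\mu$ exists, and it is determined by the norm. A product with the new tensor costs one product with $\mathcal X$. Deleting the first row of each factor turns a solution for the new tensor into a solution for $\mathcal X$. The bounds therefore hold at tolerance $\varepsilon_0$, with $r$ and the mode sizes increased by one.

## 5. A Matching Algorithm

### 5.1. Algorithm

Order the modes so that $I_1=n$. For an integer $s$, let $\mathcal Y$ be the set of matrices with at most $s$ orthonormal columns, all lying in one space $W_2\otimes\dots\otimes W_d$ with $\dim W_j\le s$. By the Eckart–Young theorem, every tensor $\mathcal R$ satisfies

$$\|\mathcal R\|_{(s)}=\max_{Y\in\mathcal Y}\|R_{(1)}Y\|_F . \tag{5.1}$$

The algorithm grows subspaces $V_j\subseteq\mathbb R^{I_j}$. We write $\Pi$ for the orthogonal projector onto $V_1\otimes\dots\otimes V_d$.

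Each round tries two ways of reducing the residual. The first looks for a dominant low-rank component in a sketch. The second collects components from $m$ random blocks of slices. We will show that at least one of the two is likely to succeed.

> **Algorithm 5.1.**
>
> **Input:** a tensor $\mathcal X$, a tolerance $\varepsilon$ and an integer $m\ge1$.
>
> For $\bar r=1,2,4,\dots$:
>
> 1. If $3m\bar r>n$, read $\mathcal X$ with $n$ products and return a decomposition of least rank satisfying (1.1).
> 2. Set $s=2\bar r$, $\;p=\lceil n/m\rceil$ and $\Lambda=1+\log_2s$. Initialize the $V_j$ by the randomized HOSVD of (2.1) with target rank $\bar r$.
> 3. Repeat $\lceil C\Lambda\log D\rceil$ times, with $\mathcal R=\mathcal X-\Pi\mathcal X$:
>    - (a) Draw a Gaussian $G\in\mathbb R^{p\times n}$. Let $\widehat Y\in\mathcal Y$ maximize $\|GR_{(1)}Y\|_F$, and let $\mathcal T_0$ have unfolding $R_{(1)}\widehat Y\widehat Y^\top$.
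>    - (b) Let $H_1,\dots,H_m$ be disjoint blocks of $s$ rows of a uniformly random $n\times n$ orthogonal matrix. Let $\mathcal T_i$ be a best rank-$s$ approximation of $\mathcal R\times_1H_i^\top H_i$.
>    - (c) Add the mode-$j$ fibers of $\mathcal T_0,\dots,\mathcal T_m$ to $V_j$, for every $j$.
> 4. If $\|\mathcal X\|_F^2-\|\Pi\mathcal X\|_F^2\le\varepsilon^2\|\mathcal X\|_F^2$, return $\Pi\mathcal X$.

**Computational Cost.** We store the left products of $X_{(1)}$ with a basis of $V_1$. These determine $\Pi\mathcal X$, so a product with $\mathcal R$ costs one product with $\mathcal X$. One round of step 3 makes $O(p+ms)$ products and raises each $\dim V_j$ by at most $(m+1)s$.

Steps 1, 3(a) and 3(b) solve best approximation problems exactly on data already obtained. This is free in our model, but we have no polynomial-time implementation. The purpose of the algorithm is to show that the lower bound is sharp.

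### 5.2. Error Analysis

**Lemma 5.2.** *Let $b=\|\mathcal R\|_{(s)}$. With probability at least $1/7$, one round of step 3 decreases $\|\mathcal R\|_F^2$ by at least $cb^2/\Lambda$.*

*Proof.* We may assume $b>0$. Each $\mathcal T_i$ satisfies $\langle\mathcal R,\mathcal T_i\rangle=\|\mathcal T_i\|_F^2$ and lies in the enlarged product space. The tensors $\mathcal T_1,\dots,\mathcal T_m$ are mutually orthogonal. So the decrease is at least
$$\max\Big\{\|\mathcal T_0\|_F^2,\ \sum_{i=1}^m\|\mathcal T_i\|_F^2\Big\}.$$
Let $G_k$ denote a $k\times n$ Gaussian matrix, and let $w$ be a median of $\|\mathcal R\times_1G_s\|_{(s)}$.

*Case 1: $w>\frac b{20}\sqrt{p/\Lambda}$.* In the polar decomposition $G_s=BH$, the matrix $H$ is distributed like each $H_i$. By (F1), $\|B\|_2\le4\sqrt n$ with probability at least $3/4$. By (5.1),
$$\|\mathcal R\times_1G_s\|_{(s)}\le\|B\|_2\,\|\mathcal R\times_1H\|_{(s)}.$$
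So each $i\ge1$ satisfies $\|\mathcal T_i\|_F\ge w/(4\sqrt n)$ with probability at least $1/4$.

The fraction of such indices has mean at least $1/4$. It is therefore at least $1/8$ with probability at least $1/7$. In that event, since $mp\ge n$,
$$\sum_{i=1}^m\|\mathcal T_i\|_F^2\ge\frac{mw^2}{128n}\ge\frac{cb^2}\Lambda .$$

*Case 2: $w\le\frac b{20}\sqrt{p/\Lambda}$.* Put $a=b/(60\sqrt\Lambda)$. For each power of two $k\le s$, define
$$\phi_k(M)=\sup\|MR_{(1)}Y\|_F,$$
where the supremum is over those $Y\in\mathcal Y$ that have at most $k$ columns and satisfy $\|R_{(1)}Y\|_2\le a/\sqrt k$. An empty supremum is zero.

The function $\phi_k$ is a seminorm with Lipschitz constant at most $a/\sqrt k$. By (5.1), $\phi_k(G_k)$ has a median of at most $w$.

The matrices $GR_{(1)}Y$ in the definition of $\phi_k(G)$ have rank at most $k$. So $\phi_k(G)$ is the supremum of $\phi_k(FG)$ over $F\in\mathbb R^{k\times p}$ with $\|F\|_2\le1$. This is at most twice the maximum over a $1/2$-net with at most $5^{pk}$ points.

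For fixed $F$, the matrix $FG$ is distributed as $(FF^\top)^{1/2}G_k$, and a contraction on the left does not increase $\phi_k$. By (F1),
$$\mathbb P\big(\phi_k(FG)>w+3a\sqrt p\big)\le e^{-9pk/2}.$$
Since $\sum_{k\ge1}(5e^{-9/2})^{k}<0.06$, with probability at least $0.94$ we have

$$\phi_k(G)\le2w+6a\sqrt p\le\frac b5\sqrt{p/\Lambda}\qquad\text{for all such }k. \tag{5.2}$$

Suppose that $Y\in\mathcal Y$ has $\|R_{(1)}Y\|_F\le a$. Rotate its columns so that those of $R_{(1)}Y$ are orthogonal with decreasing norms. The $k$th norm is at most $a/\sqrt k$, so columns $k,\dots,2k-1$ are admissible for $\phi_k$. There are at most $\Lambda$ such blocks, and (5.2) gives
$$\|GR_{(1)}Y\|_F^2\le pb^2/25 .$$

On the other hand, let $Y_*$ attain the maximum in (5.1). Then $\|GR_{(1)}Y_*\|_F^2$ has mean $pb^2$ and second moment at most $3(pb^2)^2$. By the Paley–Zygmund inequality, it exceeds $pb^2/25$ with probability at least $0.3$.

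Both events hold with probability at least $0.24$. When they do, the maximizer $\widehat Y$ satisfies $\|\mathcal T_0\|_F=\|R_{(1)}\widehat Y\|_F>a$. ∎

**Theorem 5.3.** *Let $d\ge3$, $\mathcal X\ne0$ and $r=r_\varepsilon(\mathcal X)$. The output of Algorithm 5.1 always satisfies (1.1). With probability at least $0.99$, its rank and the number of products, including those that form the core, satisfy*
$$\ell\le Cmr\log^2D,\qquad q\le C\Big(\frac nm+mr\Big)\log^3D .$$

*Proof.* The first claim follows from steps 1 and 4.

Consider the first stage with $\bar r\ge r$, so that $\bar r<2r$. If step 1 applies at or before this stage, then $n<6mr$ and reading the tensor is within the stated cost. Otherwise put $e=e_{\bar r}$, so that $e\le\varepsilon\|\mathcal X\|_F$. We show that this stage reaches $\|\mathcal R\|_F\le e$ with probability at least $0.99$.

If $e=0$, this follows from (2.1). Otherwise define
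$$\Phi=\begin{cases}\|\mathcal R\|_F^2-e^2+e^2/D&\text{if }\|\mathcal R\|_F>e,\\0&\text{otherwise.}\end{cases}$$

Let $\mathcal T$ be a best rank-$\bar r$ approximation of $\mathcal X$. The tensor $\mathcal T-\Pi\mathcal T$ has rank at most $s$, so
$$e^2\ge\|(I-\Pi)(\mathcal X-\mathcal T)\|_F^2=\|\mathcal R-(\mathcal T-\Pi\mathcal T)\|_F^2\ge\|\mathcal R\|_F^2-b^2 .$$
The largest entry of $\mathcal R$ shows that $b^2\ge\|\mathcal R\|_F^2/D$. Together these give $\Phi\le2b^2$.

The quantity $\Phi$ never increases. By Lemma 5.2, each round multiplies its conditional expectation by at most $1-c/\Lambda$.

By (2.1) and Markov's inequality, $\Phi\le Ce^2$ initially with probability at least $0.995$. Conditionally on this, $\mathbb E\Phi\le0.005\,e^2/D$ after $C\Lambda\log D$ rounds, if the constant in step 3 is large enough. A nonzero value of $\Phi$ exceeds $e^2/D$. So $\Phi=0$ with overall probability at least $0.99$.

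There are $O(\log D)$ stages, each with $O(\log^2D)$ rounds. The counts for one round now give both bounds. ∎

We make two observations about Theorem 5.3.

First, take $d\ge4$ and $N=n^{2d+6}$, so that $\log D=O(\log n)$. For $1\le m\le\sqrt{n/r}$ the theorem gives $q\ell=O(rn\log^5n)$. This matches Corollary 4.2 up to logarithmic factors throughout the range $\sqrt{rn}\le q\le n$.

Second, we may take $m=\lceil\sqrt{n/\bar r}\,\rceil$ in each stage, which needs no knowledge of $r$. For $r\le n$, the same proof then bounds both $q$ and $\ell$ by $C\sqrt{rn}\log^3D$. On the example of Proposition 3.1, this rank is polynomially smaller than that of the adaptive HOSVD and STHOSVD.

## 6. Conclusion

Methods based on products with unfoldings cannot guarantee a Tucker rank within a constant factor of the minimum unless they make, up to a constant, as many products as it takes to read the tensor. This holds for every fixed order $d\ge3$, in contrast with the matrix case. For $d\ge4$, with one mode of size $n$ and the others polynomially larger, the trade-off is $q\ell\approx rn$ up to logarithmic factors for $\sqrt{rn}\le q\le n$.

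Two questions remain open. The first is the exact trade-off for $d=3$ and for equal mode sizes. For $n\times n\times n$ tensors with $r=1$, our results place the best value of $\max\{q,\ell\}$ between $cn^{1/4}$ and $C\sqrt n\log^3n$. The second is how much of Theorem 5.3 can be achieved in polynomial time.
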